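# Resistance to Auxiliary Information without the Union Bound

Claude

*Autonomous unpublished manuscript*

## Abstract

A published summary of a database is read by people who already know something about its contents. Ganta, Kasiviswanathan and Smith proved that $(\epsilon,\delta)$-differential privacy withstands such knowledge: with high probability, no single record has much effect on a Bayesian adversary's conclusions. Their theorem and its later sharpening use a union bound over the $n$ individuals, and say nothing once $\delta\ge 1/n$. This paper determines what should replace the union bound.

1. We define a prior-free quantity that determines, for each discrete algorithm, the worst-case risk of a breach to within a factor of 2. The adversary may have any prior, and may collect more side information after seeing the output. The earlier theorem becomes an equivalence, with a weaker hypothesis, a stronger conclusion and no loss that depends on $n$.

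2. We bound the risk for two common kinds of differentially private scheme. If the output densities are log-concave on $\mathbb R^d$, the worst-case failure probability has order $\min\{n\delta,\delta^{2/(d+1)}\}$, with the other parameters fixed. If the input is sampled at random, all $2^n$ groups of individuals are protected at once, with failure probability $O(n\delta)$.

## 1 Introduction

A person who is asked for her data wants to know whether supplying it will change what others come to believe. The publisher cannot answer by listing what those others know. Some of their information comes from releases the publisher has never seen, and some will be gathered only after publication. A useful guarantee must cover all of it.

Following an idea of Dwork and McSherry [5], Ganta, Kasiviswanathan and Smith [7] formalized such a guarantee. An algorithm is *$(\epsilon',\delta')$-semantically private* if the following holds for every prior, except with probability $\delta'$: for every individual, the posteriors computed with and without her record are within statistical difference $\epsilon'$. Their main theorem derives this from $(\epsilon,\delta)$-differential privacy, with
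$$\epsilon'=e^{3\epsilon}-1+2\sqrt\delta,\qquad \delta'=O(n\sqrt\delta).$$
The best published version we know is due to Kasiviswanathan and Smith [10]. It gives $\epsilon'=e^{3\epsilon}-1+2\sqrt{n\delta}$ and $\delta'=4\sqrt{n\delta}$ when $\delta<(1-e^{-\epsilon})^2/n$. They also prove a converse, but it does not win back the factor $n$.

### 1.1 Contributions

We first give a theorem that is tight for each algorithm separately. We then apply its method to two families of schemes.

#### 1.1.1 Characterizing Resistance to Side Information

No theorem that uses only $n$ and the differential privacy parameters can be tight for every algorithm.

**Example.** Let $\delta\le1/n$. One hospital publishes its whole database with probability $\delta$, and otherwise nothing. A second publishes the name and record of one random patient with probability $n\delta$, and otherwise nothing. The two schemes have exactly the same differential privacy parameters. Yet the second exposes somebody $n$ times as often as the first.

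**Simultaneous Privacy.** The difference is that in the first scheme all the patients share one bad event. We capture this with a condition called *simultaneous privacy*, in which one error term must serve all individuals. Theorem 4 shows that the least possible error equals the risk of a breach, up to a factor of 2.

The theorem allows side information that depends on the published output, so its conclusion is stronger than that of [7, 10]. It implies both earlier bounds (Corollary 5) and a composition theorem with no dependence on $n$ (Corollary 6). For the original, non-adaptive adversaries we give an exact, though less convenient, prior-free formula (Proposition 7).

**Related Work on Bayesian Guarantees.** Kifer et al. [11] compare posteriors under Rényi and concentrated privacy, for a target fixed in advance. An exceptional set shared by all neighbors appears in probabilistic differential privacy [14], and a footnote of [7] suggests that this notion might give better parameters. Our condition also allows the counterfactual likelihoods to be reweighted, and it charges for their excess mass.

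Our lower bound designs side information by splitting a prior, as in Bayesian persuasion [9]. Bai et al. [1] use linear programming duality in a different setting, the composition of Pufferfish privacy. The error-free case of Lemma 8 is the known comparison of statistical difference with Hilbert's projective metric; see [4].

#### 1.1.2 Removing the Union Bound from Differentially Private Schemes

Many schemes have log-concave output densities. Examples are Laplace and Gaussian noise, including noise whose scale depends on the data [15], and the exponential mechanism with a concave score on a convex set. For such schemes in dimension $d$, Theorem 9 keeps the differential privacy hypothesis of [7] and bounds the failure probability by $O(\delta^{2/(d+1)})$, however large $n$ is. For one real-valued statistic this is $O(\delta)$. The joint dependence on $n$ and $\delta$ is optimal in every dimension.

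The union bound is more costly for groups. Protecting all groups of size $s$ at once can require $\delta$ to be smaller than $1/\binom{n-1}{s}$. Theorem 14 shows that after random sampling, $\delta\ll1/n$ is enough for all groups of all sizes.

**Related Work on Geometry and Sampling.** Our geometric argument uses a functional form of Macbeath regions and the estimate of Bárány and Larman [3] for the "wet part" of a convex body. The envelope we bound is a relative of illumination bodies [17] and floating functions [12]. Amplification by sampling is well studied for individuals [2] and for groups [16]. Those results concern a pair of databases fixed in advance, whereas here the group may be chosen after the output is seen.

## 2 Simultaneous Privacy

A database is a vector $x\in\mathcal D^n$, where $\mathcal D$ is countable and contains a default value. We write $x_{-i}$ for $x$ with entry $i$ set to the default, and $x_{-S}$ when this is done for every $i\in S$.

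An algorithm $\mathcal A$ outputs a transcript $t$ with mass function or density $p_x(t)$. It is *discrete* if the set of transcripts is countable, and integrals over $t$ are then sums. We write $s_+=\max\{s,0\}$, and $\mathbf{SD}$ for statistical difference (total variation distance).

**Definition 1 (Differential Privacy [6]).** Densities $f,h$ are *$(\epsilon,\delta)$-indistinguishable* if $\int(f-e^\epsilon h)_+\le\delta$ and $\int(h-e^\epsilon f)_+\le\delta$. An algorithm is *$(\epsilon,\delta)$-differentially private* if this holds for $p_x,p_y$ whenever $x,y$ differ in one entry.

**Definition 2 (Simultaneous Privacy).** An algorithm is *$(\epsilon,\delta)$-simultaneously private* if there are weights $c_i(t)\ge0$ and errors $g_x(t)\ge0$, with $\int g_x\le\delta$ for every $x$, such that for all $x,t,i$,
$$p_x(t)\le e^\epsilon c_i(t)\,p_{x_{-i}}(t)+g_x(t),\qquad c_i(t)\,p_{x_{-i}}(t)\le e^\epsilon p_x(t)+g_x(t).\tag{1}$$
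We write $\delta^*(\epsilon)$ for the infimum of such $\delta$.

The error does not depend on the individual, and the weights do not depend on the database. Taking $c_i=0$ and $g_x=p_x$ shows that $\delta^*\le1$. For the first hospital above, take $c_i=1$ on the empty output and $c_i=0$ elsewhere. This gives $\delta^*(0)\le\delta$.

### 2.1 Semantics of Simultaneous Privacy

An *adversary* consists of a prior $b$ on $\mathcal D^n$ and a *follow-up* $W(z\mid x,t)$. The follow-up is any channel with countably many outputs, and models what the adversary learns after publication. Probabilities are taken over $x\leftarrow b$, $t\leftarrow\mathcal A(x)$ and $z\leftarrow W(\cdot\mid x,t)$.

As in [7], the algorithm is run on $x$ in Game 0 and on $x_{-i}$ in Game $i$. The posteriors are
$$\hat b_0[x\mid t,z]\propto b[x]\,p_x(t)\,W(z\mid x,t),\qquad \hat b_i[x\mid t,z]\propto b[x]\,p_{x_{-i}}(t)\,W(z\mid x,t).$$
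Put $\Delta_i=\mathbf{SD}(\hat b_0,\hat b_i)$ and $\Delta=\max_i\Delta_i$. An observation that is impossible in Game $i$ counts as a complete breach, $\Delta_i=1$.

**Definition 3.** An algorithm is *adaptively $(\epsilon',\delta')$-semantically private* if $\Pr[\Delta>\epsilon']\le\delta'$ for every adversary. Its *risk* at level $\epsilon\ge0$ is
$$\mathrm{Risk}(\epsilon)=\sup_{b,W}\ \mathbb E\,\frac{(\Delta-\alpha)_+}{1-\alpha},\qquad \alpha=\tanh(\epsilon/2).$$

Restricting to constant $z$ gives the semantic privacy of [7]. The quantity inside the expectation lies in $[0,1]$. It is 0 when $\Delta\le\alpha$, and 1 for a complete breach.

**Theorem 4 (Main Result).** *For every discrete algorithm and every $\epsilon\ge0$,*
$$\tfrac12\,\delta^*(\epsilon)\ \le\ \mathrm{Risk}(\epsilon)\ \le\ \delta^*(\epsilon).$$
*The upper bound also holds for algorithms with densities. Moreover:*

*(a) $(\epsilon,\delta)$-simultaneous privacy implies adaptive $(\tanh(\epsilon/2)+\eta,\ \delta/\eta)$-semantic privacy for every $\eta>0$.*

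*(b) For discrete algorithms, adaptive $(\tanh(\epsilon/2),\delta)$-semantic privacy implies $(\epsilon,2\delta)$-simultaneous privacy.*

The earlier theorems follow from the simplest estimate of $\delta^*$.

**Corollary 5.** *An $(\epsilon,\delta)$-differentially private algorithm is $(\epsilon,2n\delta)$-simultaneously private. If its output distribution does not depend on the order of the records, $n$ can be replaced by $\min\{n,|\mathcal D|\}$.*

Taking $\eta=2\sqrt\delta$ in part (a) now gives the theorem of [7], and $\eta=2\sqrt{n\delta}$ gives that of [10]. Since both directions of Theorem 4 are free of $n$, semantic guarantees can also be composed directly.

**Corollary 6 (Composition).** *Run discrete algorithms $\mathcal A_1,\dots,\mathcal A_m$ on one database with independent coins, choosing each in light of the earlier transcripts. Suppose every possible choice of $\mathcal A_j$ is adaptively $(\tanh(\epsilon_j/2),\delta_j)$-semantically private. Put $\epsilon=\sum\epsilon_j$ and $\delta=\sum\delta_j$. Then for every $\eta>0$ the combined release is adaptively $(\tanh(\epsilon/2)+\eta,\ 2(e^{2\delta}-1)/\eta)$-semantically private.*

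Without follow-ups there is an exact formula. In it the weights may depend on which individual is targeted at each transcript. Let $L_\theta(s)=s_+-\theta s$.

**Proposition 7.** *Suppose $\mathcal D$ and the set of transcripts are finite. For adversaries with no follow-up, and any $\alpha\in[0,1]$,*
$$\sup_b\mathbb E(\Delta-\alpha)_+=\sup_{T,\sigma,\theta}\ \inf_{c}\ \max_x\sum_{t\in T}\Big[L_{\theta(t)}\big(p_x(t)-c(t)p_{x_{-\sigma(t)}}(t)\big)-\alpha p_x(t)\Big].$$
*Here $T$ is a set of transcripts, and $\sigma,\theta,c$ map $T$ to $\{1,\dots,n\}$, $[0,1]$ and $[0,\infty)$ respectively.*

### 2.2 Proofs of Main Results

Write $|\mu|$ for the total mass of a measure. Let $k=e^\epsilon$, so that $\alpha=\tanh(\epsilon/2)=\frac{k-1}{k+1}$ and $1-\alpha=\frac2{k+1}$.

**Lemma 8 (Main Lemma).** *Let $\mu\ne0$, $\nu$ and $\gamma$ be finite nonnegative measures with $\mu\le k\nu+\gamma$ and $\nu\le k\mu+\gamma$. Put $\Gamma=|\gamma|/|\mu|$. Then*
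$$\mathbf{SD}\big(\mu/|\mu|,\ \nu/|\nu|\big)\le\alpha+(1-\alpha)\min\{\Gamma,1\},$$
*where the left side is read as 1 if $\nu=0$.*

*Proof.* Scale so that $|\mu|=1$. We may assume $\Gamma<1$, which forces $\nu\ne0$. Fix a set $F$, and put $a=\mu(F)$ and $\theta=\nu(F)/|\nu|$. Since $(1-\theta)\nu(F)=\theta\nu(F^c)$, the hypotheses give
$$(1-\theta)\big(a-\gamma(F)\big)\le k\theta\big(k(1-a)+\gamma(F^c)\big).$$
With $w=1-\theta+k^2\theta$, it follows that
$$a-\theta\le\frac{k^2\theta+\Gamma\max\{1-\theta,k\theta\}}{w}-\theta .$$
The right side is affine in $\Gamma$. It is therefore enough to bound it by $\alpha$ at $\Gamma=0$ and by 1 at $\Gamma=1$.

At $\Gamma=0$ it equals $(k^2-1)\theta(1-\theta)/w$. This is at most $\alpha$ because
$$w-(k+1)^2\theta(1-\theta)=(1-(k+1)\theta)^2\ge0.$$
At $\Gamma=1$ we need $\max\{1-\theta,k\theta\}\le1+(k^2-1)\theta^2$. This is clear if $k\theta\le1$. Otherwise $k\theta\le k^2\theta^2\le1+(k^2-1)\theta^2$. ∎

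**Proof of Theorem 4: upper bound.** Suppose (1) holds, and fix an adversary. For an observation $(t,z)$, put $u(x)=b[x]W(z\mid x,t)$ and
$$\mu(x)=u(x)p_x(t),\qquad \nu_i(x)=u(x)c_i(t)p_{x_{-i}}(t),\qquad\gamma(x)=u(x)g_x(t).$$
These measures are almost surely finite. Normalizing $\mu$ gives $\hat b_0$, and normalizing $\nu_i$ gives $\hat b_i$ when $\nu_i\ne0$. If $\nu_i=0$, then $\gamma\ge\mu$.

The ratio $\Gamma=|\gamma|/|\mu|$ does not depend on $i$, so Lemma 8 gives $\Delta\le\alpha+(1-\alpha)\Gamma$. The observation has density $|\mu|$, and hence
$$\mathbb E\,\Gamma\le\sum_z\int|\gamma|\,dt=\sum_xb[x]\int g_x\le\delta.\tag{2}$$
This proves the upper bound, and Markov's inequality gives (a). The number of games played no role in the argument.

**Proof of Theorem 4: lower bound.** We construct errors of total mass at most $2\,\mathrm{Risk}(\epsilon)$. This also proves (b), whose hypothesis implies $\mathrm{Risk}(\epsilon)\le\delta$.

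*Step 1: elementary attacks.* Fix $t$ and $i$, and abbreviate $p_x=p_x(t)$ and $q_x=p_{x_{-i}}(t)$. A *test* at $(t,i)$ is a nonnegative vector $u$ indexed by databases, together with a value $w>0$. There are two kinds.

- If $p_x>0=q_x$, take $u=\mathbf 1_x$ and $w=p_x$.
- If $q_x,q_y>0$ and $p_xq_y>k^2p_yq_x$, take $u=q_y\mathbf 1_x+kq_x\mathbf 1_y$ and $w=p_xq_y-k^2p_yq_x$.

Let $m=\sum_{x'}u(x')p_{x'}$. We claim that for the prior proportional to $u$, at transcript $t$,
$$m\,\frac{\Delta_i-\alpha}{1-\alpha}\ge\frac w2.\tag{3}$$
For the first kind, $\Delta_i=1$ and $m=w$. For the second, the posterior probability of $y$ is $k/(k+1)$ in Game $i$ and $kq_xp_y/m$ in Game 0. Therefore
$$m(\Delta_i-\alpha)\ge\frac m{k+1}-kq_xp_y=\frac w{k+1},$$
which is (3).

*Step 2: combining the attacks.* Take a nonempty finite family of tests $(u_a,w_a)$, at transcripts $t_a$. On the finitely many databases and transcripts involved, consider the linear program
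$$\text{minimize }\beta\quad\text{subject to}\quad g\ge0,\qquad\sum_tg_x(t)\le\beta\ \ \forall x,\qquad\sum_xu_a(x)g_x(t_a)\ge w_a\ \ \forall a.\tag{4}$$
It is feasible and bounded. Its dual maximizes $\sum_a\lambda_aw_a$ over $\lambda\ge0$ and probability vectors $b$ such that
$$\sum_{a:\,t_a=t}\lambda_au_a(x)\le b[x]\qquad\text{for all }x,t.$$

Every dual solution describes an adversary. Its prior is $b$. Given $(x,t)$, its follow-up outputs each label $a$ with $t_a=t$ with probability $\lambda_au_a(x)/b[x]$, and otherwise outputs a blank.

The observation $(t_a,a)$ has probability $\lambda_am_a$. Its posteriors, in every game, are those of the prior proportional to $u_a$. By (3), $\sum_a\lambda_aw_a\le2\,\mathrm{Risk}(\epsilon)$. Strong duality shows that (4) can be satisfied with $\beta=2\,\mathrm{Risk}(\epsilon)$.

The set of all $g\ge0$ with $\sum_tg_x(t)\le2\,\mathrm{Risk}(\epsilon)$ for every $x$ is compact in the product topology. Each test imposes a closed condition on it. Hence one $g$ satisfies the constraints of all tests.

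*Step 3: choosing the weights.* Fix $(t,i)$ again. Tests of the first kind give $g_x\ge p_x$ whenever $q_x=0$, so (1) holds at such $x$ for any weight. Tests of the second kind give
$$\frac{p_x-g_x}{kq_x}\le\frac{kp_y+g_y}{q_y}\qquad\text{whenever }q_x,q_y>0.$$
(If the pair does not define a test, this inequality is automatic.) Let $c_i(t)$ be the infimum of the right side over $y$ with $q_y>0$, or 0 if there is no such $y$. Then (1) holds for all $x$. ∎

**Proof of Corollary 5.** Take $c_i=1$ and
$$g_x=\max_i\big[(p_x-kp_{x_{-i}})_++(p_{x_{-i}}-kp_x)_+\big].$$
Each bracket has integral at most $2\delta$. If the order of the records is irrelevant, the bracket depends on $i$ only through $x_i$. ∎

**Proof of Corollary 6.** Theorem 4(b) gives weights $c^j_i$ and errors $g^j_x$ for step $j$, depending on the earlier transcripts. Let $p^j_x$ be the mass function of that step, and $k_j=e^{\epsilon_j}$. Put
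$$c_i=\prod_jc^j_i,\qquad g_x=\prod_j(k_jp^j_x+g^j_x)-\prod_jk_jp^j_x .$$
The second inequality of (1) follows by multiplication. For the first,
$$e^\epsilon c_ip_{x_{-i}}\ge\prod_j(p_x^j-g_x^j)_+\ge p_x-\sum_jg^j_x\prod_{l\ne j}p^l_x\ge p_x-g_x.$$
Summing over the transcripts from last to first gives
$$\sum_tg_x(t)\le\prod_j(k_j+2\delta_j)-e^\epsilon\le e^\epsilon(e^{2\delta}-1).$$
Finally, $\Pr[\Delta>\alpha+\eta]\le(1-\alpha)\delta^*(\epsilon)/\eta$ and $(1-\alpha)e^\epsilon\le2$. ∎

**Proof of Proposition 7.** For nonnegative vectors $\mu,\nu$ we have
$$|\mu|\ \mathbf{SD}\big(\mu/|\mu|,\nu/|\nu|\big)=\max_{\theta\in[0,1]}\ \inf_{c\ge0}\ \sum_xL_\theta\big(\mu(x)-c\nu(x)\big).$$
This is immediate if either vector is zero, reading the left side as 0 when $\mu=0$. Otherwise, $c=|\mu|/|\nu|$ makes the sum equal to the left side for every $\theta$. In the other direction, let $F$ maximize $\mu(F)/|\mu|-\nu(F)/|\nu|$, and take $\theta=\nu(F)/|\nu|$. For every $c$, the sum is then at least $\sum_x(\mathbf 1_F-\theta)(\mu-c\nu)=\mu(F)-\theta|\mu|$.

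Apply the identity at each transcript. Writing $H(x,c)$ for the sum in the proposition, we get
$$\mathbb E(\Delta-\alpha)_+=\sup_{T,\sigma,\theta}\ \inf_c\ \sum_xb[x]H(x,c).$$
Now take the supremum over $b$. For fixed $T,\sigma,\theta$, the last sum is linear in $b$ on a simplex, and convex and continuous in $c$. The minimax theorem lets us exchange $\sup_b$ with $\inf_c$. ∎

## 3 Log-Concave Schemes

An algorithm is *log-concave in dimension $d$* if every $p_x$ is a log-concave density on $\mathbb R^d$. The shape and support of the density may depend on $x$. In this section $\kappa=2/(d+1)$, and $C_d$ denotes a constant that depends only on $d$ and may change from line to line.

**Theorem 9.** *Let $d,n\ge1$, $0\le\epsilon\le1$ and $0<\delta,\eta\le1$.*

*(a) Every $(\epsilon,\delta)$-differentially private algorithm that is log-concave in dimension $d$ is adaptively $(\tanh(\epsilon/2)+\eta,\ \delta')$-semantically private, with*
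$$\delta'=\min\big\{2n\delta/\eta,\ \ C_d\,\eta^{-3}\delta^{2/(d+1)}\big\}.$$

*(b) There is a $(0,\delta)$-differentially private algorithm, log-concave in dimension $d$, for which $(\epsilon',\delta')$-semantic privacy with $\epsilon'<1$ requires*
$$\delta'\ge C_d^{-1}(1-\epsilon')\min\big\{n\delta,\ \delta^{2/(d+1)}\big\}.$$
*This holds even without follow-ups.*

Part (a) rests on the fact that one error term serves all log-concave densities close to a given one.

**Lemma 10 (Envelope Lemma).** *Let $\epsilon,\delta,\eta$ be as above, and suppose $\beta=C_d\eta^{-2}\delta^\kappa<1$. Let $f$ be a log-concave density on $\mathbb R^d$. Let $\mathcal H$ be a countable family of log-concave densities, each $(\epsilon,\delta)$-indistinguishable from $f$. Then there is $g\ge0$ with $\int g\le\beta$ such that every $h\in\mathcal H$ satisfies*
$$f\le e^{\epsilon+\eta}h+g\qquad\text{and}\qquad h\le e^{\epsilon+\eta}f+g.$$

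### 3.1 Deep and Shallow Points

Define the *depth* of a point $t$ under a log-concave density $f$ by
$$\phi_f(t)=\int\min\{f(t+v),f(t-v)\}\,dv.$$
By log-concavity, the integrand is at most $f(t)$. The depth is continuous, because translation is continuous in $L^1$, and it tends to 0 at infinity. It is log-concave by Prékopa's theorem that marginals of log-concave functions are log-concave [13]. A point of positive depth is interior to the support, so $f$ is positive and continuous there.

We need two more properties. First, if $f$ and $h$ are $(\epsilon,\delta)$-indistinguishable, then
$$\phi_h\le e^\epsilon\phi_f+2\delta\qquad\text{and}\qquad\phi_f\le e^\epsilon\phi_h+2\delta.\tag{5}$$
To see this, substitute $h\le e^\epsilon f+(h-e^\epsilon f)_+$ in both arguments of the minimum.

Second, if $h$ is log-concave, $h(t)>0$ and $0<\theta<1$, then
$$\phi_h\big((1-\theta)t+\theta t'\big)\ge(1-\theta)^d\big(h(t')/h(t)\big)^\theta\phi_h(t).\tag{6}$$
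Indeed, let $m(v)=\min\{h(t+v),h(t-v)\}\le h(t)$. At both points $(1-\theta)(t\pm v)+\theta t'$, the value of $h$ is at least $m(v)^{1-\theta}h(t')^\theta\ge m(v)(h(t')/h(t))^\theta$. Integrating over $v$ gives (6).

We also use the following known estimate. A *cap* of a convex body is its intersection with a half-space.

**Wet part estimate (Bárány and Larman [3]).** *Let $K\subset\mathbb R^d$ be a convex body, $d\ge2$, and let $v>0$. The union of all caps of $K$ of volume at most $v$ has volume at most $C_d\operatorname{vol}(K)^{1-\kappa}v^\kappa$.*

The constant is uniform in $K$ because [3, Theorem 1] compares this volume with the expected volume missed by a random polytope, and the latter is largest for ellipsoids [8].

**Lemma 11.** *For every log-concave density $f$ and $\tau>0$, we have $\int_{\{\phi_f\le\tau\}}f\le C_d\tau^\kappa$.*

*Proof.* Suppose first that $d\ge2$. We recall a standard comparison of caps with Macbeath regions (see [3]), with a short proof. Let $K$ be a convex body with 0 in its interior, and let $z$ be the centroid of the polar body $K^\circ$. By the Minkowski–Radon inequality, $z+(z-w)/d\in K^\circ$ for all $w\in K^\circ$. So if $v\in K$ and $\langle v,z\rangle\ge0$, then $\langle-v,w\rangle\le d$ for all $w\in K^\circ$. This means $-v\in dK$, and hence $v\in d(K\cap-K)$. Thus 0 lies in a cap of volume at most $d^d\operatorname{vol}(K\cap-K)$. (If $z=0$, any half-space through 0 will do.)

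After a change on a null set, $f$ is upper semicontinuous and attains its maximum $f_{\max}$. For $0<s<f_{\max}$, the set $K_s=\{f\ge s\}$ is a convex body, and
$$\phi_f(t)\ge s\operatorname{vol}\big((K_s-t)\cap(t-K_s)\big).$$
So an interior point of $K_s$ of depth at most $\tau$ lies in a cap of $K_s$ of volume at most $d^d\tau/s$. The wet part estimate gives
$$\int_{\{\phi_f\le\tau\}}f=\int_0^{f_{\max}}\operatorname{vol}(K_s\cap\{\phi_f\le\tau\})\,ds\le C_d\tau^\kappa\int_0^{f_{\max}}(s\operatorname{vol}K_s)^{1-\kappa}\,\frac{ds}s .$$
We always have $s\operatorname{vol}K_s\le1$. For $s=f_{\max}e^{-r}$ with $r\ge1$, log-concavity places $K_s$ inside the $r$-fold dilate of $K_{f_{\max}/e}$ about a maximum point. Hence $s\operatorname{vol}K_s\le r^de^{1-r}$. Since $\kappa<1$, the last integral is at most $C_d$.

Now let $d=1$, and let $t$ be interior to the support. Let $w$ be the distance from $t$ to the nearer end of the interval $\{f\ge f(t)/e\}$, say the right end. Then $\phi_f(t)\ge2wf(t)/e$. Log-concavity gives $f(t+v)\le f(t)^2/f(t-v)\le ef(t)$ for $0\le v<w$, and $f(t+v)\le f(t)e^{-v/w}$ for $v>w$. The mass to the right of $t$ is therefore at most $(e+1/e)wf(t)\le5\phi_f(t)$. So points of depth at most $\tau$ lie in one of two tails, each of mass at most $5\tau$. ∎

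From now on put
$$\lambda=\eta/7,\qquad\tau=25(1+d!)\,\delta\,\lambda^{-(d+1)}.$$

**Lemma 12.** *Let $f,h$ be $(\epsilon,\delta)$-indistinguishable log-concave densities. If $\phi_f(t)\ge\tau$, then $|\ln(h(t)/f(t))|\le\epsilon+\eta$.*

*Proof.* Let $m(v)=\min\{f(t+v),f(t-v)\}$. The set $M=\{m\ge f(t)/e\}$ is symmetric and convex, and $\{m\ge f(t)e^{-r}\}\subseteq\max\{1,r\}M$. Integrating over levels gives
$$\tau\le\phi_f(t)\le(1+d!)f(t)\operatorname{vol}M.$$

Call $v\in M$ *bad* if $h(t+v)/f(t+v)$ lies outside $[e^{-\epsilon-\lambda},e^{\epsilon+\lambda}]$. At such a point, either $h-e^\epsilon f\ge\lambda f$ or $f-e^\epsilon h\ge\lambda f/2$. So the bad points carry $f$-mass at most $3\delta/\lambda$. Their volume is at most
$$\frac{3e\delta}{\lambda f(t)}<\tfrac13\lambda^d\operatorname{vol}M .$$
Hence there is $v\in M$ for which none of $v$, $\lambda v$, $-\lambda v$ is bad.

Log-concavity gives $f(t\pm\lambda v)\ge e^{-\lambda}f(t)$. The product of these two values is at most $f(t)^2$, so each is also at most $e^\lambda f(t)$. The concave function $\psi(w)=\ln(h(t+w)/f(t))$ therefore satisfies
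$$|\psi(\pm\lambda v)|\le\epsilon+2\lambda,\qquad\psi(v)\ge-1-\epsilon-\lambda\ge-3.$$
Concavity at the midpoint gives $\psi(0)\ge-\epsilon-2\lambda$. Concavity also gives $(1-\lambda)\psi(0)\le\psi(\lambda v)-\lambda\psi(v)\le\epsilon+5\lambda$. Since $\epsilon+7\lambda\le2$, this implies $\psi(0)\le\epsilon+7\lambda$. ∎

### 3.2 Proofs of Lemma 10 and Theorem 9

**Proof of Lemma 10.** Let $N=2^{d+6}$ and $G=\{\phi_f>N\tau\}$. By Lemma 11,
$$\int_{G^c}f\le C_d\eta^{-2}\delta^\kappa.$$
If the constant in $\beta$ is large enough, this is less than 1. So $G$ is nonempty, and we place the origin in it. Put
$$g=\mathbf 1_{G^c}\,(f+\bar h),\qquad\bar h=\sup_{h\in\mathcal H}h.$$
The two required inequalities hold on $G$ by Lemma 12, and trivially off $G$. It remains to show that $\int_{G^c}\bar h\le C_d\int_{G^c}f$.

We prove this along each ray from the origin, writing functions in terms of the radius. Since $G$ is open, bounded and convex, the ray meets $G^c$ in an interval $[a,\infty)$, with $\phi_f(a)=N\tau$. Let $\ell>0$ be the least number such that
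$$\phi_f(a+\ell)=\tau\qquad\text{or}\qquad f(a+\ell)=e^{-5}f(a).$$
On $[a,a+\ell]$ we have $f\ge e^{-5}f(a)$. By Lemma 12, we also have $e^{-2}\le h/f\le e^2$ there, for each $h\in\mathcal H$. We claim that
$$h(a+s)\le C_d\,f(a)\,e^{-s/\ell}\qquad\text{for all }s\ge0.\tag{7}$$

Since $2\delta\le\tau$, (5) gives $\phi_h(a)\ge N\tau/4$, and $\phi_h\le4N\tau$ on $[a,\infty)$. Applying (6) with $\theta=1/2$ gives $h(a+s)\le4^{d+4}h(a)$. This proves (7) for $s\le2\ell$. For $s>2\ell$ there are two cases.

- If $f(a+\ell)=e^{-5}f(a)$, then $h(a+\ell)\le h(a)/e$. Log-concavity gives $h(a+s)\le h(a)e^{-s/\ell}$.
- If $\phi_f(a+\ell)=\tau$, then $\phi_h(a+\ell)\le4\tau$. Applying (6) with $\theta=\ell/s<1/2$ gives $(h(a+s)/h(a))^{\ell/s}\le2^{d+4}/N<1/e$, which is the same bound.

This proves (7). Expanding $(a+s)^{d-1}$ in powers of $s$ shows that
$$\int_0^\infty e^{-s/\ell}(a+s)^{d-1}ds\le d!\int_0^\ell(a+s)^{d-1}ds.$$
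Together with (7) and the lower bound on $f$, this gives
$$\int_a^\infty\bar h(r)\,r^{d-1}dr\le C_d\int_a^{a+\ell}f(r)\,r^{d-1}dr .$$
Integrating over directions completes the proof. ∎

**Proof of Theorem 9(a).** The first bound is Corollary 5 with Theorem 4(a). For the second, apply Lemma 10 to $f=p_x$ and $\mathcal H=\{p_{x_{-i}}:1\le i\le n\}$, and take $c_i=1$. This gives
$$\delta^*(\epsilon+\eta)\le C_d\eta^{-2}\delta^\kappa,$$
a bound that is trivially true when the right side is at least 1. Now use Theorem 4(a) with $\eta/2$ in place of $\eta$, together with $\tanh(\frac{\epsilon+\eta}2)\le\tanh(\frac\epsilon2)+\frac\eta2$. ∎

**Proof of Theorem 9(b).** It is enough to treat $\delta$ below a constant depending on $d$, since the example at that constant serves all larger $\delta$.

Take a ball of volume 1. For $d\ge2$, a cap of small angular radius $\vartheta$ has volume of order $\vartheta^{d+1}$, and order $\vartheta^{1-d}$ such caps can be placed disjointly. For $d=1$, use one end interval. We can therefore choose disjoint caps $Q_1,\dots,Q_m$, each of volume $\delta/2$ and with total volume at most $1/2$, where
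$$n\ge m\ge C_d^{-1}\min\{n,\delta^{\kappa-1}\}.$$

Let $\mathcal D=\{0,1\}$, with default 0. On input $x$, remove from the ball each $Q_i$ with $x_i=1$, and output a uniform point of what remains. That set is convex, so the algorithm is log-concave. Neighboring inputs give nested sets of volume at least $1/2$ that differ in volume by at most $\delta/2$. So the algorithm is $(0,\delta)$-differentially private.

Let the entries be independent, each equal to 1 with probability $\pi=(1+\epsilon')/2$. Suppose $t\in Q_i$. In Game 0 the adversary is then certain that $x_i=0$, while in Game $i$ his belief about $x_i$ is unchanged. Hence $\Delta_i\ge\pi>\epsilon'$. These $m$ events are disjoint, and each has probability at least $(1-\pi)\delta/2=(1-\epsilon')\delta/4$. ∎

## 4 Sampling-Based Schemes

For a group $S\subseteq\{1,\dots,n\}$, let Game $S$ run the algorithm on $x_{-S}$, and define $\Delta_S$ as before. We want one event of high probability on which every $\Delta_S$ is controlled. Differential privacy alone provides this only for very small $\delta$.

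**Proposition 13.** *For $1\le s<n$ there are a $\big(0,1/\binom{n-1}s\big)$-differentially private algorithm and a prior such that, with probability 1, some group of size $s$ has $\Delta_S=1/2$.*

Sampling removes this obstacle. For $0<\rho<1$, let $\mathcal A^\rho$ keep each record independently with probability $\rho$, set the others to the default, and run $\mathcal A$. The sample is not published.

**Theorem 14.** *Let $\mathcal A$ be any $(\epsilon,\delta)$-differentially private algorithm, and put*
$$\bar\epsilon=\tfrac12\ln\Big(1+\frac{\rho e^\epsilon}{1-\rho}\Big).$$
*For every adversary against $\mathcal A^\rho$ and every $\eta>0$, with probability at least $1-4\rho n\delta/\eta^2$,*
$$\Delta_S\le\tanh(|S|\bar\epsilon/2)+\eta\qquad\text{for all }S\subseteq\{1,\dots,n\}.$$

For $\epsilon\le1$ and $\rho\le1/2$, we have $\bar\epsilon=O(\rho)$. Every group then moves the posterior by at most $O(\rho|S|)+\eta$.

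### 4.1 Proofs

**Proof of Proposition 13.** Let $\mathcal D=\{0,1,\bot\}$, with default $\bot$. The algorithm picks a uniform $s$-subset $S$ of $\{2,\dots,n\}$. If $S$ is exactly the set of default entries, it outputs $(S,x_1)$. Otherwise it outputs $S$ and a uniform bit. Every output distribution is within statistical difference $\frac12\binom{n-1}s^{-1}$ of uniform, which proves the privacy claim.

Take the uniform prior on $\{0,1\}^n$. A transcript $(S,r)$ reveals nothing in Game 0, and it reveals that $x_1=r$ in Game $S$. ∎

**Proof of Theorem 14.** Fix $x$ and $t$. Let $R$ be the random set of kept records, and let $F(R)$ be the density of $\mathcal A$ at $t$ when only those records are kept. The density of $\mathcal A^\rho(x_{-S})$ at $t$ is $B_S=\mathbb E\,F(R\setminus S)$. Define
$$r(R)=\max_{i\in R}\big(F(R)-e^\epsilon F(R\setminus\{i\})\big)_+,\qquad g_x(t)=\mathbb E\,r(R),$$
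with $r(\emptyset)=0$. Differential privacy gives $\int g_x\le\delta\,\mathbb E|R|=\rho n\delta$.

The set $R\setminus S$ has the law of $R$ conditioned on $R\cap S=\emptyset$. Hence
$$(1-\rho)^{|S|}B_S\le B_\emptyset.\tag{8}$$
Let $\Lambda=1-\rho+\rho e^\epsilon$, so that $e^{2\bar\epsilon}=\Lambda/(1-\rho)$. For $i\notin S$, splitting on whether $i\in R$ gives
$$B_S\le\Lambda B_{S\cup\{i\}}+(1-\rho)^{-|S|}\,\mathbb E\big[r(R)\,\mathbf 1\{R\cap S=\emptyset,\ i\in R\}\big].$$

Now take a group $S$ of size $s$, and add its members one at a time, starting from $\emptyset$. The events in the successive error terms are disjoint. Their coefficients are $(\Lambda/(1-\rho))^j$ for $j<s$. With $k=e^{s\bar\epsilon}$, we obtain
$$B_\emptyset\le\Lambda^sB_S+k^2g_x(t).\tag{9}$$
For $c=(\Lambda(1-\rho))^{s/2}$, inequalities (8) and (9) read
$$cB_S\le kB_\emptyset,\qquad B_\emptyset\le kcB_S+k^2g_x(t).$$

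Form $\Gamma$ from $g$ as in the proof of Theorem 4. It does not depend on $S$, and (2) gives $\mathbb E\,\Gamma\le\rho n\delta$. By Lemma 8, every group satisfies
$$\Delta_S-\tanh(s\bar\epsilon/2)\le\frac2{k+1}\min\{k^2\Gamma,1\}\le\frac{2k\sqrt\Gamma}{k+1}\le2\sqrt\Gamma.$$
By Markov's inequality, $\Pr[2\sqrt\Gamma>\eta]\le4\rho n\delta/\eta^2$. ∎

## 5 Concluding Remarks

The factor $n$ in the theorem of [7] cannot be removed for all differentially private algorithms, as the second hospital shows. Theorem 4 says how much of it a given algorithm must pay against adaptive side information. Log-concave schemes of fixed dimension admit a bound free of $n$, and sampling-based schemes pay the factor only once for all groups together.

We have not optimized the dependence on $\eta$ and $d$ in Theorem 9. The dependence on $d$ matters most, since it decides how many statistics can be released before the union bound becomes the better estimate. It would also be useful to know which algorithms have essentially the same risk with and without follow-ups. For those, Definition 2 could replace the more complicated formula of Proposition 7.

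## References

[1] J. Bai, G. He, X. Gu, D. Kifer and K. Maeng. Composition for Pufferfish privacy. arXiv:2602.02718, 2026.

[2] B. Balle, G. Barthe and M. Gaboardi. Privacy amplification by subsampling: tight analyses via couplings and divergences. *NeurIPS*, 2018.

[3] I. Bárány and D. G. Larman. Convex bodies, economic cap coverings, random polytopes. *Mathematika* 35:274–291, 1988.

[4] S. N. Cohen and E. Fausti. Hyperbolic contractivity and the Hilbert metric on probability measures. arXiv preprint, 2023.

[5] C. Dwork. Differential privacy. *ICALP*, 2006.

[6] C. Dwork, K. Kenthapadi, F. McSherry, I. Mironov and M. Naor. Our data, ourselves: privacy via distributed noise generation. *EUROCRYPT*, 2006.

[7] S. R. Ganta, S. P. Kasiviswanathan and A. Smith. Composition attacks and auxiliary information in data privacy. *KDD*, 2008. arXiv:0803.0032.

[8] H. Groemer. On the mean value of the volume of a random polytope in a convex set. *Archiv der Mathematik* 25:86–90, 1974.

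[9] E. Kamenica and M. Gentzkow. Bayesian persuasion. *American Economic Review* 101:2590–2615, 2011.

[10] S. P. Kasiviswanathan and A. Smith. On the 'semantics' of differential privacy: a Bayesian formulation. *Journal of Privacy and Confidentiality* 6(1):1–16, 2014. arXiv:0803.3946.

[11] D. Kifer, J. M. Abowd, R. Ashmead, R. Cumings-Menon, P. Leclerc, A. Machanavajjhala, W. Sexton and P. Zhuravlev. Bayesian and frequentist semantics for common variations of differential privacy: applications to the 2020 Census. arXiv:2209.03310, 2022.

[12] B. Li, C. Schütt and E. M. Werner. Floating functions. arXiv:1711.11088, 2017.

[13] A. Prékopa. On logarithmic concave measures and functions. *Acta Scientiarum Mathematicarum* 34:335–343, 1973.

[14] A. Machanavajjhala, D. Kifer, J. Abowd, J. Gehrke and L. Vilhuber. Privacy: theory meets practice on the map. *ICDE*, 2008.

[15] K. Nissim, S. Raskhodnikova and A. Smith. Smooth sensitivity and sampling in private data analysis. *STOC*, 2007.

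[16] J. Schuchardt, M. Stoian, A. Kosmala and S. Günnemann. Unified mechanism-specific amplification by subsampling and group privacy amplification. arXiv:2403.04867, 2024.

[17] E. Werner. Illumination bodies and affine surface area. *Studia Mathematica* 110:257–269, 1994.
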